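# On the Complexity of Partitioning Candidates into Single-Peaked Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** An election is $k$-candidate partition single-peaked ($k$-CP) if its candidates can be split into $k$ sets, each of which induces a single-peaked election. The complexity of recognizing such elections was left open by Erdélyi, Lackner, and Pfandler, and is an open problem in the survey of Elkind, Lackner, and Peters. We resolve it. For $m$ candidates and $n$ votes, recognition takes $O(nm^3+k^2m^{4k})$ time, which is polynomial for every fixed $k$. When $k$ is part of the input, the problem is NP-complete, and it is XNLP-complete with respect to $k$. Assuming the Exponential Time Hypothesis, the exponent cannot be reduced to $o(k)$. We also give a polynomial-time algorithm that splits every $k$-CP election into $O(k\cdot\min\{k,\log m\})$ single-peaked sets, and we prove that no constant approximation ratio is achievable in polynomial time unless P = NP.

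**Keywords:** nearly single-peaked preferences, candidate partition, recognition, XNLP, approximation

## 1 Introduction

An election is single-peaked if its candidates can be arranged on an *axis* along which the preference of every voter first rises and then falls. Many NP-hard voting problems are polynomial-time solvable in such elections [4, 16]. Since the restriction is fragile, much work has asked how far these algorithms extend to elections that are only nearly single-peaked. For each notion of nearness, one first needs to know whether the structure can be found from the votes.

Two natural notions split the election into single-peaked pieces. In a *$k$-axes election* the votes can be split into $k$ single-peaked groups. In a *$k$-CP election* the candidates can be split into $k$ sets, each inducing a single-peaked election. The latter models candidates who belong to several camps, with a left-right order inside each camp and arbitrary preferences across camps. Yang [22] studied election control in both domains. He also showed that $2$-axes elections can be recognized in polynomial time, whereas the problem is NP-complete for every $k\ge3$ [13].

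The corresponding question for candidates has remained open. Candidate partition is the only one of the nine distances to single-peakedness compared by Erdélyi, Lackner, and Pfandler [13] whose complexity was not determined. The question is the first part of Open Problem 6 in the survey [12]. This paper answers it.

### 1.1 Related Work

Single-peaked elections can be recognized in polynomial time [2, 15], and they are characterized by finitely many forbidden subelections [1]. Deciding the distance to single-peakedness is NP-complete for voter deletion, local candidate deletion, additional axes, and global and local swaps [5, 13]. It is polynomial-time solvable for candidate deletion [13], decloning [11], and single-peaked width [7]. Our exact algorithm borrows from the candidate deletion algorithm of [13] the idea of remembering only the boundary of a partial axis.

Kraiczy and Elkind [20] extended Yang's result on two axes to other domains. For single-crossing preferences, candidate partition is NP-hard already for three parts [19].

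Our problem also generalizes partitioning a permutation into monotone subsequences. If an election consists of two votes and their reverses, its single-peaked sets are the sets on which the two votes agree or are opposite (see Observation 2). Plain NP-hardness therefore follows quickly from a theorem of Wagner [21]. That special case is fixed-parameter tractable [18], however, and has a $2$-approximation based on a flow relaxation [10]. We show that neither property extends to general elections, under standard assumptions.

Finally, the arXiv source file of [22] contains a passage, suppressed from the compiled paper, which announces without proof that recognizing $k$-CP elections is NP-hard and fixed-parameter tractable. Theorem 2 rules out the second assertion unless FPT = W[1].

### 1.2 Our Contributions

- We recognize $k$-CP elections in polynomial time for every fixed $k$ (Theorem 1). The algorithm returns the partition and the axes, so algorithms for this domain need not receive them as input.
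- We prove that recognition is XNLP-complete with respect to $k$, and hence W[$i$]-hard for every $i$. Under the Exponential Time Hypothesis (ETH), the exponent of our algorithm is optimal up to a constant factor (Theorem 2). The construction also shows that for no $k\ge2$ are $k$-CP elections characterized by finitely many forbidden subelections (Corollary 1).
- We split any $k$-CP election into $O(k^2)$ single-peaked sets, and also into $O(k\log m)$ such sets, in polynomial time with an exponent independent of $k$ (Theorem 3). Approximating the minimum number of sets within any constant factor is NP-hard (Theorem 4).

| | $k=2$ | fixed $k\ge3$ | parameter $k$ |
|---|---|---|---|
| $k$-axes | P [22] | NP-complete [13] | para-NP-hard [13] |
| $k$-CP | **P** (Theorem 1) | **P** (Theorem 1) | **XNLP-complete** (Theorem 2) |

*Table 1. The complexity of recognition. New results are in bold.*

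## 2 Preliminaries

We write $[i]$ for $\{1,\dots,i\}$. The reverse of a sequence $A$ is denoted by $\overleftarrow{A}$.

**Elections.** An election $\mathcal E=(\mathcal C,\Pi)$ consists of a set of $m\ge2$ candidates and a multiset of $n\ge1$ votes, which are linear orders over $\mathcal C$. A triple $(a,b,c)$ of distinct candidates is a *valley* if some vote ranks $b$ below both $a$ and $c$. A sequence of distinct candidates is an *axis* if none of its subsequences is a valley. A set of candidates is *single-peaked* if it can be ordered into an axis.

Let $\mathrm{cp}(\mathcal E)$ be the minimum number of single-peaked sets that partition $\mathcal C$. The election is *$k$-CP* if $\mathrm{cp}(\mathcal E)\le k$. Subsets of single-peaked sets are single-peaked, so a cover by $k$ such sets yields a partition into at most $k$.

> **Candidate Partition**
>
> **Input:** An election $\mathcal E$ and a positive integer $k$.
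>
> **Question:** Is $\mathrm{cp}(\mathcal E)\le k$?

We use two well-known facts.

**Observation 1.** *A sequence of distinct candidates is an axis if and only if no three consecutive members form a valley.*

Indeed, under this condition a preference that has started to fall along the sequence keeps falling.

**Observation 2** ([13, Lemma 4.1]). *If an election contains a vote and its reverse, then every axis is ordered as in one of these two votes.*

This holds because the middle member of any triple on an axis can be neither the best nor the worst of the three in that vote.

**Parameterized complexity.** XNLP consists of the parameterized problems solvable nondeterministically in time $F(k)\cdot|I|^{O(1)}$ and, simultaneously, space $F(k)\log|I|$. Here $I$ is the instance, $k$ is the parameter, and $F$ is computable. Hardness is defined via parameterized logspace reductions, and implies W[$i$]-hardness for every $i$ [3]. We reduce from the following problem.

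> **Chained Multicolored Clique**
>
> **Input:** A graph whose vertices are partitioned into classes $V_{j,i}$, where $j\in[h]$ is the *layer* and $i\in[\kappa]$ is the *color*.
>
> **Question:** Can one choose a vertex from each class so that any two chosen vertices in the same layer or in consecutive layers are adjacent?

This problem is XNLP-complete with respect to $\kappa$ [3, Theorem 3.5]. For $h=1$ it is Multicolored Clique, which is NP-hard and, under ETH, has no algorithm running in time $F(\kappa)\cdot|I|^{o(\kappa)}$ [6].

## 3 A Fixed Number of Parts

Fix one vote, and name the candidates $1,\dots,m$ from its last position to its first. A *branch* is an increasing axis, possibly empty. The fixed vote rises and then falls along any axis. Hence every axis has the form $(\lambda,\overleftarrow{\lambda'})$ for two disjoint branches $\lambda$ and $\lambda'$. This allows us to build all $k$ axes in one pass over the candidates.

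**Theorem 1.** *Candidate Partition can be solved, and a partition with its axes found if one exists, in $O(nm^3+k^2m^{4k})$ time. Moreover, the problem belongs to XNLP with respect to $k$.*

*Proof.* The *tail* of a branch consists of its last two members, or of all its members if it has fewer than two. Observation 1 gives two facts.

1. Let $c$ be larger than all members of a branch $\lambda$. Then $(\lambda,c)$ is a branch if and only if $(\mathrm{tail}(\lambda),c)$ is a branch.
2. For disjoint branches $\lambda,\lambda'$, the sequence $(\lambda,\overleftarrow{\lambda'})$ is an axis if and only if $(\mathrm{tail}(\lambda),\overleftarrow{\mathrm{tail}(\lambda')})$ is an axis.

A *$j$-state* is the tuple of tails of $2k$ branches $\lambda_1,\lambda_1',\dots,\lambda_k,\lambda_k'$ that partition $[j]$. The only $0$-state consists of empty tails. By the first fact, the $(j+1)$-states are obtained from the $j$-states by appending $j+1$ to one tail, provided that no valley arises, and keeping the last two members. By the second fact, the election is $k$-CP if and only if there is an $m$-state in which each of the $k$ pairs of tails forms an axis. Backtracking recovers the axes.

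All valleys can be tabulated in $O(nm^3)$ time. There are at most $m^2$ possible tails. A state determines $j$ as its largest candidate, so there are at most $m^{4k}$ states altogether. Each has at most $2k$ successors, and each successor is computed in $O(k)$ time.

A nondeterministic algorithm can guess the successive states and store only the current one. It tests for valleys by scanning the input. This takes polynomial time and $O(k\log(m+n))$ space. ∎

## 4 The Number of Parts as a Parameter

This section proves that the dependence on $k$ in the exponent is unavoidable under standard assumptions.

**Theorem 2.** *Candidate Partition is NP-complete, and it is XNLP-complete with respect to $k$. Unless ETH fails, it cannot be solved in time $F(k)\cdot(m+n)^{o(k)}$ for any computable function $F$.*

Theorem 1 indicates the main difficulty. Whether a branch can be extended depends only on its last two candidates, whereas a reduction must preserve a choice of vertices through many adjacency tests. We will force the partition to write each stored number again after every test.

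We first replace elections with a more convenient structure. A *constrained poset* is a finite partial order $(P,<)$ together with a set of *rules*, which are triples $(a,x,c)$ with $a<x<c$. A chain *violates* the rule $(a,x,c)$ if it contains $x$ and elements $a',c'$ with
$$a\le a'<x<c'\le c.$$
A chain is *legal* if it violates no rule.

**Lemma 1.** *Given a constrained poset, with its full order relation and a linear extension $L$, one can construct in logarithmic space an election with candidate set $P$ such that*

1. *every single-peaked set is a chain or an antichain, and*
2. *a chain is single-peaked if and only if it is legal.*

*Proof.* In the votes below, every set is listed in the order $L$.

**Order votes.** For each $b\in P$, let $L_b$ list the set $\{z:z\le b\}$ first and the remaining elements afterwards. This is a linear extension. We create the votes $L_b$ and $\overleftarrow{L_b}$.

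**Rule votes.** For each rule $(a,x,c)$, let $D$ and $U$ be the sets of elements before and after $x$ in $L$, respectively. Let $A=\{z\in D:z\ge a\}$ and $B=\{z\in U:z\le c\}$. We create the vote
$$\overleftarrow{A}\succ B\succ x\succ\overleftarrow{D\setminus A}\succ U\setminus B .$$

Let $S$ be single-peaked. By Observation 2, any two of the extensions $L_b$ order $S$ identically or oppositely. If $S$ contains a comparable pair, they all order it identically. For incomparable $a$ and $b$, however, $L_a$ and $L_b$ disagree on $\{a,b\}$. This proves the first statement.

Now let $S$ be a chain, listed increasingly. By Observation 2 this is its only possible axis up to reversal. The order votes create no valley on it.

Consider the vote for a rule $(a,x,c)$. Since $S\cap A$ is a final segment of $S\cap D$, the preference rises along $S\cap D$. Since $S\cap B$ is an initial segment of $S\cap U$, it falls along $S\cap U$. So only $x$ can be ranked below both of its neighbors in $S$. This happens exactly when $x\in S$, its predecessor is in $A$, and its successor is in $B$. That is the case if and only if $S$ violates the rule. Observation 1 completes the proof. ∎

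Next we describe the gadget that stores a number from $[N]$. A *cell* has elements $p_u,q_u$ for $u\in[2N+1]$. The index $u$ is the *level* of these two elements, and we write $\mathrm{lev}(e)$ for the level of $e$. We put $e<e'$ if and only if $\mathrm{lev}(e)<\mathrm{lev}(e')$, with two exceptions:

- $p_1$ and $q_2$ are incomparable;
- $p_{2N}$ and $p_{2N+1}$ are incomparable.

Both exceptions concern adjacent levels, so the relation is transitive. The rules of the cell are
$$(p_{u-1},p_u,q_{u+1})\qquad\text{for }2\le u\le2N .$$
A chain violates such a rule only if it contains all three of its elements.

**Lemma 2.** *A cell cannot be covered by two legal chains. For every $v\in[N]$, the cell without $p_{2v}$ can be partitioned into two legal chains.*

*Proof.* If two chains cover the cell, each contains exactly one element of every level. The chain containing $p_1$ avoids $q_2$, and thus contains $p_2$. If it is legal, the rules force it to contain $p_3,p_4,\dots,p_{2N+1}$ in turn. This is impossible because $p_{2N}$ and $p_{2N+1}$ are incomparable.

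For the second statement, take
$$(p_1,\dots,p_{2v-1},\;q_{2v+1},p_{2v+2},\dots,q_{2N+1})\quad\text{and}\quad(q_1,\dots,q_{2v},\;p_{2v+1},q_{2v+2},\dots,p_{2N+1}),$$
where the letters alternate above level $2v$. Neither sequence contains an exceptional pair, so both are chains. The second never contains both $p_{u-1}$ and $p_u$. The first does so only for $u\le2v-1$, and then it avoids $q_{u+1}$. ∎

Thus a third chain must visit the cell, and one visit at any even level is enough. We use these levels as the values of registers.

A *program* has $r$ registers, a range $N$ given in unary, and steps $1,\dots,T$. Each step specifies a set of registers that it *resets* and a set of *options* $(\rho,\alpha,\beta)$, where $\rho$ is a register, $0\le\alpha\le N$, and $\beta\in[N]$. A *run* is a sequence $y_0,\dots,y_T\in[N]^r$ such that for every step $s$:

- **(R1)** $y_s(\rho)\ge y_{s-1}(\rho)$ for every register $\rho$ that step $s$ does not reset;
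- **(R2)** some option $(\rho,\alpha,\beta)$ of step $s$ satisfies $y_{s-1}(\rho)\le\alpha$ and $y_s(\rho)\ge\beta$.

Programs are close in spirit to the nondecreasing counter machines of [3], from which we take the idea of storing a number together with its complement.

**Lemma 3.** *An instance of Chained Multicolored Clique with $\kappa\ge2$ colors can be transformed in logarithmic space into a program with $4\kappa$ registers that has a run if and only if the instance is a Yes-instance.*

*Proof.* Pad all classes with isolated vertices to a common size $N\ge2$, and number the vertices of each class by $1,\dots,N$. Since $\kappa\ge2$, no solution uses an isolated vertex.

The class $V_{j,i}$ uses two registers $x_{j,i}$ and $\bar x_{j,i}$. Classes with the same color and the same parity of layer share their registers, so there are $4\kappa$ registers. The program has rounds $j=1,\dots,h$. Round $j$ consists of the following steps, in this order, and only the first of them resets anything.

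1. One step resets the $2\kappa$ registers of layer $j$. It has the trivial option $(x_{j,1},N,1)$.
2. For every $i\in[\kappa]$ and $u\in[N-1]$, there is a step with the options $(x_{j,i},N,u+1)$ and $(\bar x_{j,i},N,N+1-u)$.
3. For every vertex $u$ of a class $V_{j,i}$ and every nonadjacent vertex $u'$ of a different class $V_{j',i'}$ with $j'\in\{j-1,j\}$, there is a step with the options
$$(x_{j,i},u-1,1),\quad(\bar x_{j,i},N-u,1),\quad(x_{j',i'},u'-1,1),\quad(\bar x_{j',i'},N-u',1).$$

$(\Rightarrow)$ Suppose that a solution chooses the vertex $z$ of $V_{j,i}$. Start all registers at $1$. In the first step of round $j$, set $x_{j,i}=z$ and $\bar x_{j,i}=N+1-z$, and keep these values until the next reset.

In a step of type 2, the first option applies if $z>u$, and the second applies otherwise. In a step of type 3, one of the two vertices is not chosen, say $z\ne u$. Then the first option applies if $z<u$, and the second applies if $z>u$.

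$(\Leftarrow)$ Given a run, choose from $V_{j,i}$ the vertex $z$ whose number is the value of $x_{j,i}$ after the steps of type 2 in round $j$. At that time $\bar x_{j,i}\ge N+1-z$. This is trivial if $z=N$. Otherwise, the step with $u=z$ cannot have satisfied its first option, so it satisfied the second.

Until round $j+2$, we therefore have $x_{j,i}\ge z$ and $\bar x_{j,i}\ge N+1-z$. In a step of type 3, the option $(x_{j,i},u-1,1)$ then implies $z<u$, and the option $(\bar x_{j,i},N-u,1)$ implies $z>u$. The same reasoning applies to the other class of the step. So the two vertices of such a step are never both chosen. ∎

*Proof of Theorem 2.* Membership in NP and in XNLP follows from the nondeterministic algorithm of Theorem 1. For hardness, take the program of Lemma 3, with $r=4\kappa$ registers, and set $k=3r$. By appending steps with a trivial option, we may assume that $T>k$. We build a constrained poset and apply Lemma 1 to it.

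**Candidates.** The poset consists of *blocks*
$$B_0,\;G_1,\;B_1,\;\dots,\;G_T,\;B_T ,$$
where every element of a block is smaller than every element of a later block. The block $B_s$ consists of one cell $Z(s,\rho)$ for each register $\rho$. Elements of different cells of $B_s$ are incomparable. The block $G_s$ is an antichain of $3r$ *gates*, namely $2r$ *free gates* and $r$ *register gates*. One of the register gates is the *test gate*.

The *value* of a cell element $e$ is $\mathrm{val}(e)=\lceil\mathrm{lev}(e)/2\rceil$.

**Rules.** Every cell keeps its own rules. Let $g\in G_s$ be a register gate, $e\in B_{s-1}$, and $e'\in B_s$. We say that $g$ *admits* $(e,e')$ if all of the following hold.

- **(G1)** $e\in Z(s-1,\rho)$ and $e'\in Z(s,\rho)$ for the same register $\rho$, and $\mathrm{val}(e)\le N$.
- **(G2)** If step $s$ does not reset $\rho$, then $\mathrm{lev}(e')\ge2\,\mathrm{val}(e)$.
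- **(G3)** If $g$ is the test gate, then step $s$ has an option $(\rho,\alpha,\beta)$ with $\mathrm{val}(e)\le\alpha$ and $\mathrm{lev}(e')\ge2\beta$.

For every pair $(e,e')\in B_{s-1}\times B_s$ that $g$ does not admit, we add the rule $(e,g,e')$.

If $g$ admits $(e,e')$, then it admits every $(d,d')\in B_{s-1}\times B_s$ with $d\le e$ and $d'\ge e'$. This yields the following fact.

$(\ast)$ *Suppose that a chain contains $g$, that its last element in $B_{s-1}$ is $e$, and that its first element in $B_s$ is $e'$. Then it violates no rule with middle element $g$ if and only if $g$ admits $(e,e')$.*

We claim that the program has a run if and only if the election is $k$-CP.

$(\Rightarrow)$ Let $y_0,\dots,y_T$ be a run. For each register $\rho$, form a chain that takes the element $p_{2y_s(\rho)}$ from every cell $Z(s,\rho)$ and one register gate from every $G_s$. Distribute the register gates so that the test gate goes to a register whose option satisfies (R2). These $r$ chains are legal by (R1), (R2), and $(\ast)$.

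By Lemma 2, the rest of each block $B_s$ splits into $2r$ legal chains. Joining them through the free gates gives $2r$ further legal chains. By Lemma 1, the resulting $3r$ chains are single-peaked.

$(\Leftarrow)$ Consider a partition into at most $k$ single-peaked sets. By Lemma 1, a part that is not a chain is an antichain, and so lies in one block. As $T>k$, some block $G_s$ meets no such part. Its $k$ gates then lie in $k$ different parts, all of which are chains. Hence the partition consists of exactly $k$ legal chains.

A chain meets at most one cell of $B_s$, and by Lemma 2 each cell meets at least three chains. Since $k=3r$, each cell meets exactly three chains, and every chain meets every $B_s$.

Fix a step $s$. Two of the three chains meeting $Z(s-1,\rho)$ leave this cell at level $2N+1$, where the value is $N+1$. By $(\ast)$ and (G1), these two contain no register gate of $G_s$. There are $r$ register gates and $r$ cells. So, for each $\rho$, exactly one chain passes from $Z(s-1,\rho)$ through a register gate, and by (G1) it continues into $Z(s,\rho)$. Let $e_s(\rho)$ and $e'_s(\rho)$ be its elements immediately before and after that gate. Define
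$$y_{s-1}(\rho)=\mathrm{val}(e_s(\rho))\quad(s\in[T]),\qquad y_T(\rho)=N .$$
All these numbers lie in $[N]$.

**Claim.** *If $v\in[N]$ and $\mathrm{lev}(e'_s(\rho))\ge2v$, then $y_s(\rho)\ge v$.*

This is clear for $s=T$. Otherwise, the chain that enters $Z(s,\rho)$ at $e'_s(\rho)$ misses level $2v-1$ of this cell. Each of the other two chains must therefore contain an element of that level. Thus all three chains leave the cell at level $2v-1$ or higher. In particular, $\mathrm{val}(e_{s+1}(\rho))\ge v$, which proves the claim.

By the claim, (G2) implies (R1), and (G3) for the test gate implies (R2). So $y_0,\dots,y_T$ is a run.

The poset has $O(TrN)$ elements. Its order relation, its rules, and a linear extension (by block, then by level) are computable in logarithmic space. The whole reduction therefore runs in logarithmic space and polynomial time, and $k=12\kappa$. All three lower bounds follow from the facts recalled in Section 2. ∎

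The cell also shows that the finite characterization of single-peaked elections [1] has no analogue for two or more parts.

**Corollary 1.** *For all $k\ge2$ and $N\ge k^2$, there is an election that is not $k$-CP, although every set of fewer than $N$ candidates induces a $k$-CP election.*

*Proof.* Apply Lemma 1 to the disjoint union of a cell and $k-2$ chains of length $2N+1$, with different components incomparable. For each $u$, level $u$ of the cell and the $u$-th elements of the chains form an antichain $A_u$ of size $k$. Any antichain meets at most $k$ of the sets $A_u$.

In a partition into at most $k$ single-peaked sets, some $A_u$ would therefore meet only parts that are chains. All parts would then be legal chains. By Lemma 2, at least $3+(k-2)$ legal chains are needed, a contradiction. On the other hand, a set of fewer than $N$ candidates misses some $p_{2v}$, so it is covered by $k$ legal chains. ∎

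## 5 Approximation

If some additional parts are allowed, $k$ disappears from the exponent. The number of parts can still be bounded independently of the size of the election.

**Theorem 3.** *There is a polynomial-time algorithm that partitions the candidates of any election $\mathcal E$ into at most*
$$\min\{16k^2+4k,\;2k\ln m+1\}$$
*single-peaked sets, where $k=\mathrm{cp}(\mathcal E)$.*

*Proof.* We use the numbering of candidates and the branches of Section 3.

**A fractional partition.** Build an acyclic network with a source, a sink, and a node $(a,b)$ for all $0\le a<b\le m$. It has the following arcs:

- from the source to every node $(0,b)$;
- from $(a,b)$ to $(b,c)$ whenever $a=0$ or $(a,b,c)$ is not a valley;
- from every node $(a,b)$ to the sink.

By Observation 1, the source-sink paths correspond to the nonempty branches. By linear programming, compute a flow of minimum value $t$ such that, for every candidate $b$, the total flow through the nodes $(\cdot,b)$ equals $1$. An optimal partition splits into at most $2k$ branches, so $t\le2k$.

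Decompose the flow into polynomially many paths. We obtain a family $\Omega$ of branches with positive weights $w$ such that $w(\Omega)=t$ and $w(X_c)=1$ for every candidate $c$, where $X_c$ is the set of branches in $\Omega$ containing $c$.

**The logarithmic bound.** By averaging, for every set $S$ of candidates some branch of $\Omega$ contains at least $|S|/t$ members of $S$. The greedy algorithm therefore covers all candidates with at most $t\ln m+1$ branches.

**The quadratic bound.** We group almost all candidates into pairs. In a concatenation of pairs, any three consecutive candidates lie in two consecutive pairs, which will let us apply Dilworth's theorem.

Scan the candidates $c=1,\dots,m$ and maintain a set of *waiting* candidates. Each waiting candidate $a$ has a reserved set $Y_a\subseteq X_a$ of weight at least $1/2$. The sets reserved at any one time are pairwise disjoint, so at most $2t$ candidates are waiting. Process $c$ as follows.

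- If the unreserved part of $X_c$ has weight at least $1/2$, then $c$ starts waiting and reserves this part as $Y_c$.
- Otherwise, some waiting candidate $a$ satisfies $w(Y_a\cap X_c)>1/(4t)$. Create the pair $(a,c)$ with *support* $Y_a\cap X_c$. The candidate $a$ stops waiting, and $Y_a$ is released.

At the end, at most $2t$ candidates are unpaired. Each of them forms a part by itself.

For two pairs, write $(a,b)\prec(a',b')$ if $(a,b,a',b')$ is a branch. By Observation 1, if each pair in a sequence is related to the next, their concatenation is a branch. Subsequences of branches are branches, so $\prec$ is a partial order, and each of its chains yields a single-peaked set.

We claim that incomparable pairs have disjoint supports. Let $(a,b)$ and $(a',b')$ be pairs with $a<a'$ whose supports share a branch $\omega$. If $a'<b$, then $a$ and $a'$ were waiting at the same time, so $Y_a\cap Y_{a'}=\emptyset$, a contradiction. Hence $a<b<a'<b'$. All four candidates lie on $\omega$, and so $(a,b)\prec(a',b')$.

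Every support has weight more than $1/(4t)$, and the total weight is $t$. An antichain thus contains at most $4t^2$ pairs. By Dilworth's theorem [8], the pairs can be partitioned into at most $4t^2$ chains, and such a partition can be found by bipartite matching. Altogether we use at most $4t^2+2t\le16k^2+4k$ parts. ∎

To exclude constant ratios, we reduce from hypergraph vertex cover. Let $\tau(H)$ denote the minimum number of vertices meeting all edges of a hypergraph $H$. We use the theorem of Dinur, Guruswami, Khot, and Regev [9], in the bounded-degree form recorded by Guruswami and Lee [17, Theorem 5 and the remark following it].

**Lemma 4** ([9, 17]). *For every $f\ge3$ there is a constant $d$ such that, for $f$-uniform hypergraphs $H$ with vertex set $V$ and maximum degree at most $d$, it is NP-hard to distinguish $\tau(H)\le\frac{3|V|}{2(f-1)}$ from $\tau(H)\ge\frac{|V|}{2}$.*

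We need instances whose girth is large compared with their degree. The *girth* of a hypergraph means here the length of a shortest cycle in its vertex-edge incidence graph.

**Lemma 5.** *For all $f\ge3$ and $d\ge1$, there are constants $\ell,\Delta$ and a polynomial-time algorithm with the following property. It transforms every $f$-uniform hypergraph $H$ of maximum degree at most $d$ into an $f$-uniform hypergraph $H'$ of maximum degree at most $\Delta$ and girth greater than $4f\Delta$ such that*
$$\ell\,\tau(H)/2\le\tau(H')\le\ell\,\tau(H).$$

The proof is given in the Appendix.

**Theorem 4.** *For every constant $\gamma\ge1$, it is NP-hard to approximate $\mathrm{cp}(\mathcal E)$ within a factor of $\gamma$.*

*Proof.* Choose $f>12\gamma+1$. Let $H$ be an instance from Lemma 4, and let $H'$ be given by Lemma 5.

**Candidates.** The candidates are the edges of $H'$. Color them greedily with $f\Delta$ colors so that intersecting edges get different colors. Let $L$ order them by color, with ties broken arbitrarily. The *lane* of a vertex of $H'$ is the sequence of edges containing it, in the order $L$. By the girth condition, two candidates lie on at most one common lane.

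Let $D$ be the acyclic digraph with an arc from each candidate to its successor on each of its lanes. Colors increase along arcs, so every directed path has fewer than $f\Delta$ arcs.

There is at most one directed path between any two candidates. Otherwise, the underlying graph of $D$ has a cycle of length less than $2f\Delta$. The arcs of one lane form a path, so this cycle splits into at least two maximal segments, each within a lane. The lanes and endpoints of these segments form a closed non-backtracking walk of length less than $4f\Delta$ in the incidence graph. Such a walk contains a cycle, contradicting the girth.

**Votes.** We create the votes $L$ and $\overleftarrow L$. In addition, consider every triple $(a,b,c)$, ordered by $L$, that does not lie on a common lane. We create a vote that makes this triple a valley but creates no valley on any lane.

Start with $S=\mathcal C$. Call $x\in S$ *extreme* if, on every lane through $x$, it is the first or the last member that belongs to $S$. As long as $S$ has an extreme candidate other than $a$ and $c$, remove one. Throughout this process, $S$ meets every lane in a contiguous segment.

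We claim that $b$ is removed. Suppose instead that the process stops with $b\in S$. Every $x\in S\setminus\{a,c\}$ then has a lane on which both its immediate predecessor and its immediate successor belong to $S$. Follow arcs backwards and forwards from $x$ within $S$ until each of the two walks reaches $\{a,c\}$. Since arcs respect $L$, this gives a directed path in $S$ from $a$ through $x$ to $c$.

By uniqueness of directed paths, $S$ is the vertex set of a single path $Q$ from $a$ to $c$, and no arc joins nonconsecutive vertices of $Q$. Hence the two arcs of $Q$ at each inner vertex belong to a common lane. Each arc belongs to only one lane, so all of $Q$ lies on one lane. This contradicts the choice of $(a,b,c)$ and proves the claim.

Now remove the remaining candidates in the order $L$. Each of them is extreme when it is removed. The vote ranks all candidates in reverse order of removal. It ranks $b$ below $a$ and $c$. It creates no valley on a lane, because only extreme candidates were removed.

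**Correctness.** Every lane is an axis, so $\mathrm{cp}(\mathcal E)\le\tau(H')$.

Conversely, consider a single-peaked set with at least three members. By Observation 2 it forms an axis in the order $L$, so each of its triples lies on a lane. The whole set therefore lies on the unique lane through its first two members. A set with at most two members is covered by two lanes. Hence $\tau(H')\le2\,\mathrm{cp}(\mathcal E)$, and Lemma 5 gives
$$\ell\,\tau(H)/4\le\mathrm{cp}(\mathcal E)\le\ell\,\tau(H).$$
In the two cases of Lemma 4, the resulting bounds on $\mathrm{cp}(\mathcal E)$ differ by a factor of $(f-1)/12>\gamma$. The construction takes polynomial time. ∎

## 6 Conclusion

We have determined the complexity of recognizing $k$-CP elections. Unlike partitioning the votes, partitioning the candidates is polynomial-time solvable for every fixed number of parts. The problem is XNLP-complete in that number, and under ETH the exponent must grow linearly with it. Table 1 compares the two problems.

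Several questions remain. Our polynomial-time approximation ratio is $O(\min\{k,\log m\})$, while Theorem 4 excludes only constant ratios, and we do not know whether $O(\log k)$ is achievable. Our reductions use many votes, so recognition may be fixed-parameter tractable with respect to $k+n$. Finally, our algorithms do not extend directly to $k$-peaked elections [23], where each voter may use a different partition of a common axis.

## Appendix

We prove Lemma 5. The proof uses the random construction of high-girth hypergraphs that goes back to Erdős and Hajnal [14], and replaces vertices by clouds as in [17]. Randomness serves only to show that one gadget of constant size exists, so the reduction is deterministic.

*Proof of Lemma 5.* Put
$$g=(fd)^2,\qquad\nu=f\,2^{f+3},\qquad\mu=\nu\binom{g-1}{f-1},\qquad\Delta=4g(\mu^2+\mu).$$

**The gadget.** Call the sets $\{j\}\times[\ell]$, $j\in[g]$, *clouds*. A *box* consists of $f$ distinct clouds and a subset of size at least $\ell/2$ in each. We show that, for large $\ell$, there is a hypergraph $U$ on $[g]\times[\ell]$ with the following properties:

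- every edge consists of $f$ vertices from distinct clouds;
- the maximum degree is at most $\Delta$, and the girth exceeds $4f\Delta$;
- every box contains an edge.

For every set of $f$ clouds, draw $\nu\ell$ edges independently, each with one uniformly random vertex from each of these clouds. Repeated edges count as distinct for now.

A fixed box contains at least $\nu\ell/2^f=8f\ell$ edges in expectation. By the Chernoff bound, it contains at most $4f\ell$ edges with probability at most $e^{-f\ell}$. There are at most $\binom gf2^{f\ell}$ boxes. So, with probability tending to $1$ as $\ell\to\infty$, every box contains more than $4f\ell$ edges.

The degree of a vertex is binomial with mean $\mu$, so its second moment is at most $\mu^2+\mu$. The expected number of edges that contain a vertex of degree above $\Delta$ is therefore at most $g\ell(\mu^2+\mu)/\Delta=\ell/4$. With probability at least $3/4$, there are at most $\ell$ such edges.

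Let $M=\nu\binom gf$, so that $M\ell$ edges are drawn. Each contains two given vertices with probability at most $\ell^{-2}$. The expected number of cycles of length $2j$ in the incidence graph is thus at most
$$(g\ell)^j(M\ell)^j\ell^{-2j}=(gM)^j,$$
which does not depend on $\ell$. With probability tending to $1$, there are at most $\ell$ cycles of length at most $4f\Delta$.

Fix $\ell$ and an outcome with all three properties. Delete all edges that contain a vertex of degree above $\Delta$, and one edge from each cycle of length at most $4f\Delta$. This also removes repeated edges. At most $2\ell$ edges are deleted, so every box retains an edge. The result is $U$.

**The transformation.** Greedily find a coloring $\varphi$ of the vertices of $H$ with $g$ colors such that distinct vertices get different colors whenever they lie in a common edge or in two intersecting edges. This is possible because each vertex conflicts with fewer than $g$ others.

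The vertices of $H'$ are the pairs $(v,i)$ with $v$ a vertex of $H$ and $i\in[\ell]$. A set $\{(v_1,i_1),\dots,(v_f,i_f)\}$ is an edge of $H'$ if $\{v_1,\dots,v_f\}$ is an edge of $H$ and $\{(\varphi(v_1),i_1),\dots,(\varphi(v_f),i_f)\}$ is an edge of $U$.

The map $(v,i)\mapsto(\varphi(v),i)$ induces a homomorphism from the incidence graph of $H'$ to that of $U$. By the choice of $\varphi$, it is injective on every neighborhood. Hence $H'$ has maximum degree at most $\Delta$. Every cycle is mapped to a closed non-backtracking walk of the same length, so the girth of $H'$ exceeds $4f\Delta$.

If $W$ is a vertex cover of $H$, then $W\times[\ell]$ is a vertex cover of $H'$. Conversely, let $W'$ be a vertex cover of $H'$, and let $W$ consist of the vertices with more than $\ell/2$ copies in $W'$. If an edge of $H$ avoided $W$, the copies of its vertices outside $W'$ would map to a box. An edge of $U$ in that box would give an edge of $H'$ avoiding $W'$. Thus $W$ covers $H$, and $|W|\le2|W'|/\ell$. ∎

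## References

[1] M. A. Ballester and G. Haeringer. A characterization of the single-peaked domain. *Social Choice and Welfare* 36, 2011.

[2] J. Bartholdi III and M. A. Trick. Stable matching with preferences derived from a psychological model. *Operations Research Letters* 5, 1986.

[3] H. L. Bodlaender, C. Groenland, J. Nederlof, and C. M. F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. *FOCS*, 2021. arXiv:2105.14882.

[4] F. Brandt, M. Brill, E. Hemaspaandra, and L. A. Hemaspaandra. Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. *JAIR* 53, 2015.

[5] R. Bredereck, J. Chen, and G. J. Woeginger. Are there any nicely structured preference profiles nearby? *Mathematical Social Sciences* 79, 2016.

[6] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS* 72, 2006.

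[7] D. Cornaz, L. Galand, and O. Spanjaard. Kemeny elections with bounded single-peaked or single-crossing width. *IJCAI*, 2013.

[8] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51, 1950.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34, 2005.

[10] G. Di Stefano, S. Krause, M. E. Lübbecke, and U. T. Zimmermann. On minimum $k$-modal partitions of permutations. *Journal of Discrete Algorithms* 6, 2008.

[11] E. Elkind, P. Faliszewski, and A. Slinko. Clone structures in voters' preferences. *EC*, 2012.

[12] E. Elkind, M. Lackner, and D. Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092.

[13] G. Erdélyi, M. Lackner, and A. Pfandler. Computational aspects of nearly single-peaked electorates. *JAIR* 58, 2017. arXiv:1211.2627.

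[14] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae* 17, 1966.

[15] B. Escoffier, J. Lang, and M. Öztürk. Single-peaked consistency and its complexity. *ECAI*, 2008.

[16] P. Faliszewski, E. Hemaspaandra, L. A. Hemaspaandra, and J. Rothe. The shield that never was: Societies with single-peaked preferences are more open to manipulation and control. *Information and Computation* 209, 2011.

[17] V. Guruswami and E. Lee. Inapproximability of $H$-transversal/packing. *APPROX*, 2015. arXiv:1506.06302.

[18] P. Heggernes, D. Kratsch, D. Lokshtanov, V. Raman, and S. Saurabh. Fixed-parameter algorithms for cochromatic number and disjoint rectangle stabbing via iterative localization. *Information and Computation* 231, 2013.

[19] F. Jaeckle, D. Peters, and E. Elkind. On recognising nearly single-crossing preferences. *AAAI*, 2018.

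[20] S. Kraiczy and E. Elkind. Explaining preferences by multiple patterns in voters' behavior. *IJCAI*, 2022. arXiv:2201.11195.

[21] K. Wagner. Monotonic coverings of finite sets. *Elektronische Informationsverarbeitung und Kybernetik* 20, 1984.

[22] Y. Yang. On the complexity of constructive control under nearly single-peaked preferences. *ECAI*, 2020. arXiv:2002.03539.

[23] Y. Yang and J. Guo. The control complexity of $r$-approval: From the single-peaked case to the general case. *JCSS* 89, 2017.
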